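\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{D_{\rm KL}}
\begin{document}
\title{Learning Probability Distributions with Field Theories
up to and Including the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $N$ points are scattered over a two dimensional box, and
that we try to learn their density by taking a free scalar field as the
prior for its logarithm. This field is ultraviolet divergent, and every
distribution that it generates is singular. Can anything be learned? We
prove that, once the stiffness of the field is averaged over, the
Bayesian estimate converges at the optimal rate. More generally, for an
action with $\alpha$ derivatives on a torus of dimension $D\le2\alpha$,
we find the leading asymptotics of the evidence, the selected stiffness
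and the error, with exact constants. The target may be rougher than the
prior expects.
\end{abstract}
\maketitle

When we look at a map on which earthquakes (or trees, or cases of a
disease) are marked as dots, we see a landscape with hills where the dots
are crowded. The eye has decided which bumps are real and which are
accidents of sampling. A theory of learning should make this decision
from the dots alone, and should say how large an error results. For a
map, the first hypothesis that comes to mind is that the logarithm of the
density has a small mean square gradient. In two dimensions this
hypothesis describes a field so rough that it has no values at points.
Must we give it up?

Let $x_1,\dots,x_N$ be drawn independently from a density $P$ on the
torus $\T=(\mathbb R/\mathbb Z)^D$. Candidate distributions $Q$ have a
prior that depends on a stiffness $\kappa$, and $\kappa$ has a prior
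density $\pi$. The evidence for $\kappa$ is the correlation function
\begin{equation}
Z_N(\kappa)=\langle Q(x_1)\cdots Q(x_N)\rangle^{(0)}_\kappa ,
\end{equation}
that is, the joint density of $N$ points sampled from a $Q$ which is
itself drawn from the prior. Bayes' rule gives
$\pi(\kappa|\{x_i\})\propto\pi(\kappa)Z_N(\kappa)$, and the posterior
mean of $Q$ is
\begin{equation}
Q_{\rm est}(y)=\int d\kappa\,\pi(\kappa|\{x_i\})\,q_\kappa(y),\qquad
q_\kappa(y)=\frac{Z_{N+1}(\kappa)|_{x_{N+1}=y}}{Z_N(\kappa)} .
\end{equation}
We measure its error by $\KL=\int P\ln(P/Q_{\rm est})$. For the prior we
take $Q\propto e^{\Phi}$, where $\Phi$ is the Gaussian field with zero
spatial mean and action $(\kappa/2)\int\Phi L\Phi$. Here
$L=(-\Delta)^\alpha$, and $\alpha$ need not be an integer.

Bialek, Callan and Strong (BCS) \cite{bcs} studied this problem, with
$\kappa=\ell^{2\alpha-D}$, in a semiclassical approximation. They
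required $2\alpha>D$, argued that the data select $\ell$, and found
relative errors of order $N^{-\mu}$ with $\mu=\alpha/(2\alpha+D)>1/4$.
Nemenman and Bialek \cite{nb} worked in a periodic box, and predicted
that the selected scale also adapts to rough targets. Rates of
convergence have since been proved for Gaussian priors on log densities
\cite{vvz}, and the selection of a scale has been analyzed in linear
Gaussian models \cite{linear}. The closest rigorous work is that of
Rousseau and Szab\'o \cite{rs}, who determine the rate for scaled
Gaussian series priors, including in density estimation, up to a slowly
diverging factor. These results for densities do not give constants. They
also proceed by showing that the posterior concentrates near $P$, and at
$2\alpha=D$ this is false in Hellinger distance or total variation. Here
we obtain the constants, and we include $2\alpha=D$.

We call $2\alpha=D$ the logarithmic case. Write
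\begin{equation}
\theta=\frac D{2\alpha},\qquad
a=\int\frac{d^Dk}{(2\pi)^D}\frac1{(1+|k|^{2\alpha})^2}
=\frac{\Gamma(1+\theta)\Gamma(2-\theta)}{(4\pi)^{D/2}\Gamma(1+D/2)} .
\end{equation}
For $2\alpha>D$ the field is continuous, and we allow all
$\kappa>\kappa_c=0$. In the logarithmic case its covariance is
$K(x,y)=\gamma^2\ln(1/|x-y|)$ plus a continuous function, with
$\gamma^2=Da/\kappa$. We then allow $\kappa>\kappa_c=a/2$, and use the
following standard facts about Gaussian multiplicative chaos \cite{gmc}.
For any such covariance with $\gamma^2<2D$, the regularized exponentials
$e^{\Phi-\frac12{\rm var}\,\Phi}dx$ converge to a random measure $M$
with mean $dx$, independent of the regularization. It has full support
and no atoms, it is singular with respect to $dx$, and $M(\T)$ has all
negative moments. Adding an independent continuous Gaussian field
multiplies $M$ by the normalized exponential of that field. Finally,
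for $g\ge0$,
\begin{equation}
\E\int g(y,M)\,M(dy)=\int dy\,\E\,g(y,e^{K(y,\cdot)}M).
\label{girsanov}
\end{equation}
The prior is the law of $Q=M/M(\T)$. It has no cutoff and does not depend
on $N$.

To state the result, let $f=\ln P$, $\|g\|_P^2=\int Pg^2$,
$A=\int P^\theta$, and
\begin{equation}
z=\frac\kappa N,\qquad m=z^{-\theta},\qquad
J(z)=\min_g\Big[z\int gLg+\|g-f\|_P^2\Big].
\end{equation}
Roughly, $m$ counts the cells that the estimate resolves. We compare the
exact effective action $F$ with a deterministic one:
\begin{equation}
F(\kappa)=-\ln\frac{Z_N(\kappa)}{\prod_iP(x_i)},\qquad
\F(\kappa)=\frac N2J(z)+\frac{aA}{2\theta}\,m,\qquad
\F_*=\min_\kappa\F(\kappa).
\end{equation}

\medskip\noindent{\bf Theorem.} {\it Let $2\alpha\ge D$. Let $P$ be
positive, continuous and not constant, with $f$ in the Sobolev space
$H^\beta$ for some $0<\beta\le\alpha$. Let $\pi$ be a probability density
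on $(\kappa_c,\infty)$ with $\pi(\kappa)\ge c(\kappa+1/\kappa)^{-C}$ for
some $c,C>0$. The following hold in probability as $N\to\infty$.

{\rm(a)} For each $0<\epsilon<1/2$, $F/\F\to1$ uniformly on the window
$W=\{\kappa:N^\epsilon\le m\le N^{1-\epsilon}\}$.

{\rm(b)} For each $\delta>0$, the posterior probability that
$\F(\kappa)\le(1+\delta)\F_*$ tends to one. Moreover
\begin{equation}
\KL\le(1+o(1))\,\F_*/N=O(N^{-2\beta/(2\beta+D)}).
\label{rate}
\end{equation}

{\rm(c)} Suppose that $J(z)\sim Bz^\rho$ as $z\to0$, with $B,\rho>0$.
This holds with $\rho=1$ and $B=\int fLf$ whenever $f\in H^\alpha$. Then
the posterior of $\kappa/\kappa_*$ concentrates at $1$, and
\begin{equation}
\KL=(1+o(1))\,\frac B2\,z_*^\rho,\qquad\text{where}\qquad
z_*=\frac{\kappa_*}N=\Big(\frac{aA}{\rho BN}\Big)^{1/(\rho+\theta)} .
\label{exact}
\end{equation}}

The exponent in Eq.~(\ref{rate}) is the minimax exponent for smoothness
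$\beta$ \cite{minimax}. For the ordinary free field in two dimensions and
$f\in H^1$, part (c) reads
\begin{equation}
\kappa_*=\Big(\frac N{4\pi B}\Big)^{1/2},\qquad
\KL\sim\frac14\Big(\frac B{\pi N}\Big)^{1/2},\qquad
B=\int|\nabla\ln P|^2 .
\label{two}
\end{equation}

The proof begins inside the window, where we solve a Gaussian
approximation and then bound its error. Constants $c,C$ may change from
line to line but do not depend on $N$ or $\kappa$. Estimates are uniform
on $W$, and those involving the data hold on an event whose probability
tends to one.

We first separate the shortest distances. If $2\alpha>D$ this is
unnecessary, and we set $\tilde L=L$, $\varphi=\Phi$, $K_>=0$ and
$M=dx$. In the logarithmic case put $\tau=N^{-40}$ and
\begin{equation}
K_>=\frac1{\kappa\Gamma(\alpha)}\int_0^\tau ds\,s^{\alpha-1}e^{s\Delta},
\qquad
\tilde L^{-1}=\frac1{\Gamma(\alpha)}\int_\tau^\infty ds\,s^{\alpha-1}e^{s\Delta},
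\end{equation}
where the second formula applies to nonconstant modes and $\tilde L1=0$.
Up to a constant that cancels from $Q$, the field $\Phi$ is the sum of a
smooth field $\varphi$ with covariance $(\kappa\tilde L)^{-1}$ and an
independent field with covariance $K_>$. Let $M$ now be the chaos of the
latter, so that $Q\propto e^\varphi M$ exactly.

The Gaussian bound on the heat kernel gives
$0\le K_>(x,y)\le C\kappa^{-1}e^{-v}\ln(1+1/v)$ with $v=|x-y|^2/8\tau$.
In the logarithmic case $\kappa\ge N^\epsilon$ on $W$. With probability
$1-O(1/N)$ no two samples are closer than $N^{-3}$, so at each point at
most one term of $h=\sum_iK_>(x_i,\cdot)$ is more than exponentially
small. Hence $\sum_{i<j}K_>(x_i,x_j)=o(1)$, and
\begin{equation}
\|\kappa K_>(y,\cdot)\|_2+\|e^{K_>(y,\cdot)}-1\|_2\le CN^{-10},\qquad
\|e^h-1\|_2\le CN^{-9}.
\label{short}
\end{equation}
Replacing $L$ by $\tilde L$ changes $J(z)$ by a factor $1+o(1)$
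\cite{dual}, so from here on we compute $J$ and $\F$ with $\tilde L$.

The short distances can be integrated out. For integrable $g\ge0$ let
$U[g]=-\ln\E\,e^{-\int g\,dM}$, and let $\E_g$ be the expectation
reweighted by $e^{U[g]-\int g\,dM}$. By Eq.~(\ref{girsanov}),
\begin{equation}
\frac{\delta U}{\delta g(y)}=\frac{\E_gM(dy)}{dy}=\omega_g(y),\qquad
\omega_g(y)=\E_g\exp\Big[-\int g\,(e^{K_>(y,\cdot)}-1)\,dM\Big].
\end{equation}
Since $K_>\ge0$ we have $\omega_g\le1$, and so $\E_gM\le dx$. Using
$e^{-v}\ge1-v$, and then integrating along the ray $tg$, we find
\begin{align}
0\le1-\omega_g(y)&\le\int g\,(e^{K_>(y,\cdot)}-1),\label{omega}\\
U[g]&\ge\int g-\frac12\iint g(x)g(y)\,(e^{K_>(x,y)}-1).\label{janson}
\end{align}
This is the argument behind Janson's inequality \cite{janson}, and it
applies to any nonnegative covariance.

Now apply Eq.~(\ref{girsanov}) once for each sample. With
$V=\int e^{\varphi+h}dM$ we obtain
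\begin{equation}
Z_N=e^{\sum_{i<j}K_>(x_i,x_j)}\,\E\big[e^{\sum_i\varphi(x_i)}V^{-N}\big].
\end{equation}
The power of $V$ is removed by
$V^{-N}=[N^N/\Gamma(N)]\int ds\,e^{Ns-Ne^sV}$, which restores the
constant mode of the field \cite{zeromode}. Let $\phi=\varphi+s$, let
$D\phi$ be the law of $\varphi$ times $ds$, and let $\psi=\phi-f$. For
$0\le t\le1$ define a probability measure
\begin{equation}
d\mu_t=\frac{D\phi}{\mathcal Z_t}\exp\Big[\sum_i\psi(x_i)
-(1-t)N\!\int\! P\big(1+\psi+\tfrac12\psi^2\big)-U[tNe^{\phi+h}]\Big].
\label{mut}
\end{equation}
We write $\langle\cdots\rangle_t$ for its averages and $\omega$ for
$\omega_g$ at $g=tNe^{\phi+h}$. The measure $\mu_0$ is Gaussian, while
$\mu_1$ is the exact theory:
\begin{equation}
e^{-F}=\frac{N^N}{\Gamma(N)}e^{\sum_{i<j}K_>(x_i,x_j)}\mathcal Z_1,\qquad
\frac{q_\kappa(y)}{P(y)}=\big\langle e^{\psi(y)+h(y)}\omega(y)\big\rangle_1 .
\label{rep}
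\end{equation}
The second identity is the same calculation with one more point, using
$N^{N+1}/\Gamma(N+1)=N^N/\Gamma(N)$.

The Gaussian theory is governed by $G=(z\tilde L+P)^{-1}$ and the
smoothing operator $T=GP$. Let $\tilde Le_j=\nu_jPe_j$, with the $e_j$
orthonormal in $L^2(P)$ and $e_0=1$. Then
\begin{equation}
G(x,y)=\sum_{j\ge0}r_je_j(x)e_j(y),\qquad Te_j=r_je_j,\qquad
r_j=\frac1{1+z\nu_j}.
\end{equation}
Comparison with $(z\tilde L+\min P)^{-1}$ gives
$|G(x,y)|\le\bar G=Cm\ln N$, and also $\|G(x,\cdot)\|_P^2\le\bar G$. We
need two sharper facts:
\begin{equation}
\sup_x\int|G(x,y)|\,dy\le C,\qquad \sum_jr_j^2=(aA+o(1))\,m .
\label{green}
\end{equation}
They hold as $z\to0$ and $N\to\infty$, with $z\ge1/N$ in the logarithmic
case.

To prove them we freeze the coefficient. For $p$ in the range of $P$, the
convolution kernel $k_p$ of $(z\tilde L+p)^{-1}$ satisfies \cite{kernel}
\begin{equation}
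\|k_p\|_1\le C,\qquad \|k_p\|_2^2\sim ap^{\theta-2}m,\qquad
\int_{|x|>r}k_p^2\to0\quad\text{for fixed }r>0,
\label{frozen}
\end{equation}
uniformly in $p$. Put $G_0(x,y)=k_{P(y)}(x-y)$ and
$E(x,y)=[P(x)-P(y)]G_0(x,y)$. Then $(z\tilde L+P)G_0=1+E$, so that
$G_0=G+GE$. Uniform continuity of $P$ and Eq.~(\ref{frozen}) show that
$E$ has norm $o(1)$ on $L^1$ and Hilbert--Schmidt norm $o(\sqrt m)$. The
first bound gives $\|G\|_{1\to1}\le C+o(1)\|G\|_{1\to1}$. Since $G$ is a
bounded symmetric kernel, the first half of Eq.~(\ref{green}) follows.
The second bound, with $\|G\|_{2\to2}\le1/\min P$, allows us to replace
$G$ by $G_0$ in $\sum_jr_j^2=\iint P(x)P(y)G(x,y)^2$. The result is
$\int dy\,P(y)^2\|k_{P(y)}\|_2^2+o(m)$, which proves the second half.

Write $\zeta(g)=N^{-1/2}\sum_i[g(x_i)-\int Pg]$ for the sampling noise.
The $\zeta_j=\zeta(e_j)$ with $j\ge1$ are uncorrelated, with mean zero
and variance one. The measure $\mu_0$ has covariance $G/N$ and mean
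$f+d$, where
\begin{equation}
d=b+w,\qquad b=Tf-f,\qquad w(x)=N^{-1/2}\zeta(G(x,\cdot)).
\end{equation}
This is the classical solution of the linearized problem, with systematic
error $b$ and random error $w$.

Both errors are uniformly small. For a trigonometric polynomial $g$ we
have $g-Tg=zG\tilde Lg\to0$ uniformly, and $T$ is bounded on $L^\infty$
by Eq.~(\ref{green}). Approximating the continuous function $f$ by such
$g$ gives $\|b\|_\infty=o(1)$. For fixed $x$ and $z$, Bernstein's
inequality bounds the probability that $|w(x)|>N^{-\epsilon/4}$ by
$2\exp(-cN^{1-\epsilon/2}/\bar G)$. A union bound over a grid of
polynomial size \cite{grid} then gives
\begin{equation}
\|d\|_\infty=o(1).
\label{dsmall}
\end{equation}

Doing the Gaussian integral mode by mode, we find
$\mathcal Z_0=(2\pi/N)^{1/2}e^{-N-F_0}$ with
\begin{equation}
F_0=\frac N2J+\frac12\sum_{j\ge1}\big[-\ln(1-r_j)-r_j\big]
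-\sqrt N\zeta(b)-\frac12\sum_{j\ge1}r_j(\zeta_j^2-1).
\label{F0}
\end{equation}
Since $z\partial_zr_j=-r_j(1-r_j)$, the second term equals
$\frac12\int_z^\infty(dz'/z')\sum_{j\ge1}r_j(z')^2$. The range
$z'\ge z_0$ contributes a constant depending on $z_0$, because
$\sum_{j\ge1}\nu_j^{-2}\le C$. By Eq.~(\ref{green}) the term is therefore
$(aA/2\theta+o(1))m$.

The remaining terms of Eq.~(\ref{F0}) have mean zero. If $f_j$ are the
coefficients of $f$, then $J=\sum f_j^2(1-r_j)$ and
$\|b\|_P^2=\sum f_j^2(1-r_j)^2=J-zJ'$. So the linear term has variance at
most $2\F$. Separating coincident from distinct pairs of samples, the
quadratic sum has variance at most $\bar G^2/N+2\sum r_j^2\le Cm$. Up to
constants the same bounds hold for $\sqrt N\zeta(Tb)$, for
$\sum r_j^2(\zeta_j^2-1)$, and for the derivatives of all four quantities
with respect to $\ln z$. On a unit interval of $\ln z$ we have
$\sup X^2\le\int(2X^2+X'^2)$, and $\F$ varies by at most a factor $e$.
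There are $O(\ln N)$ such intervals and $\F\ge cN^\epsilon$, so all four
quantities are $o(\F)$ uniformly. Thus
\begin{equation}
F_0=(1+o(1))\F,\qquad
N\|d\|_P^2=N(J-zJ')+aAm+o(\F).
\label{gauss}
\end{equation}
In particular $\|b\|_P$, $\|w\|_P$ and $\|d\|_P$ are all
$O(\sqrt{\F/N})$.

We now have to show that the interaction changes nothing at this order.
Let $u=\langle\psi\rangle_t$, let $\sigma^2(x)$ be the variance of
$\psi(x)$, and set
\begin{equation}
\sigma=\sup_x\sigma(x),\qquad
\eta_t=\sup_x\langle\psi(x)^2\rangle_t^{1/2}.
\end{equation}
The function $\eta_t$ is finite and continuous in $t$ \cite{integrable},
and $\eta_0=o(1)$. The idea is to follow it to $t=1$ using the
Schwinger--Dyson equations \cite{bootstrap}. Define
\begin{equation}
R=R_1+R_2,\qquad R_1=e^\psi-1-\psi,\qquad R_2=e^\psi(e^h\omega-1).
\end{equation}
The part of the action of $\mu_t$ that is absent from $\mu_0$ has
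functional derivative $tNPR$. Gaussian integration by parts, against the
observables $1$ and $\psi(x)-u(x)$, gives the exact equations
\begin{align}
u&=d-t\,T\langle R\rangle_t,\label{sd1}\\
\sigma^2(x)&=\frac{G(x,x)}N
-t\int dy\,G(x,y)P(y)\,{\rm cov}_t\big(\psi(x),R(y)\big).\label{sd2}
\end{align}

These equations involve higher moments, which we control by convexity.
Each $\psi(y)$ has a log-concave distribution under $\mu_t$
\cite{concave}. By Borell's lemma, any such variable $Y$ obeys
$\langle|Y|^p\rangle^{1/p}\le Cp\langle Y^2\rangle^{1/2}$ for $p\ge1$. So
there is a constant $\bar\eta>0$ such that $\eta_t\le\bar\eta$ implies
$\langle e^{10|\psi(y)|}\rangle_t\le2$ for all $y$.

Suppose for the moment that $\eta_t\le\bar\eta$. We use
$|R_1(v)|\le v^2e^{|v|}$ and
$|R_1(v)-R_1(v')|\le|v-v'|(|v|+|v'|)e^{|v|+|v'|}$, the latter with
$v'=u(y)$. H\"older's inequality then gives
\begin{equation}
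|\langle R_1(y)\rangle_t|\le C[u(y)^2+\sigma^2(y)],\qquad
{\rm var}_t\,R_1(y)\le C\eta_t^2\sigma^2 .
\label{R1}
\end{equation}
Next, Eqs.~(\ref{short}) and (\ref{omega}) and Minkowski's inequality
give
\begin{equation}
\langle(1-\omega(y))^4\rangle_t^{1/4}
\le CN\|e^h\|_2\|e^{K_>(y,\cdot)}-1\|_2\le CN^{-9}.
\label{omegasmall}
\end{equation}
Writing $e^h\omega-1=(e^h-1)\omega-(1-\omega)$, we conclude that the
function $\varrho(y)=\langle R_2(y)^2\rangle_t^{1/2}$ satisfies
\begin{equation}
\|\varrho\|_P\le CN^{-9},\qquad
\sup_x\int dy\,|G(x,y)|P(y)\varrho(y)\le\bar G^{1/2}\|\varrho\|_P\le CN^{-8}.
\label{R2}
\end{equation}

Inserting these bounds and Eq.~(\ref{green}) in Eqs.~(\ref{sd1}) and
(\ref{sd2}), we get
\begin{equation}
\|u\|_\infty\le\|d\|_\infty+C\eta_t^2+CN^{-8},\qquad
\sigma^2\le\bar G/N+C\eta_t\sigma^2+CN^{-8}\sigma .
\end{equation}
Decrease $\bar\eta$ so that $C\bar\eta\le1/2$. The second inequality then
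gives $\sigma^2\le C\bar G/N$. Since $\eta_t\le\|u\|_\infty+\sigma$, the
first gives $\eta_t\le2\|d\|_\infty+C(\bar G/N)^{1/2}$, which is $o(1)$.
Thus $\eta_t\le\bar\eta$ implies $\eta_t\le\bar\eta/2$ at large $N$. A
continuous function that starts below $\bar\eta/2$ cannot cross this gap.
For every $t\in[0,1]$, therefore, the preceding bounds hold and
\begin{equation}
\eta_t=o(1),\qquad \sigma^2\le Cm\ln N/N .
\label{apriori}
\end{equation}

The rest of the comparison is short. Equations (\ref{R1}) and (\ref{R2})
give $\|\langle R\rangle_t\|_P\le C\eta_t\|u\|_P+C\sigma^2+CN^{-9}$. Also
$\|u\|_P\le\|d\|_P+\|\langle R\rangle_t\|_P$, since $T$ is a contraction
of $L^2(P)$. On $W$ we have $\sigma^2=o(\sqrt{m/N})$ and
$N\sigma^3=o(m)$. Hence
\begin{equation}
\|\langle R\rangle_t\|_P=o(\sqrt{\F/N}),\qquad \|u\|_P=O(\sqrt{\F/N}).
\end{equation}
Differentiating the normalization in Eq.~(\ref{mut}), we find
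\begin{align}
|\partial_t\ln\mathcal Z_t|
&=N\Big|\int P\,\big\langle e^\psi-1-\psi-\tfrac12\psi^2+R_2\big\rangle_t\Big|
\nonumber\\
&\le CN\big(\eta_t\|u\|_P^2+\sigma^3+N^{-9}\big)=o(\F).
\end{align}
With Eqs.~(\ref{rep}) and (\ref{gauss}) and Stirling's formula, this
proves part (a). Equations (\ref{rep}) and (\ref{sd1}) also give
$q_\kappa/P=1+d+(1-T)\langle R\rangle_1$, while $h\ge0$ and
Eq.~(\ref{omegasmall}) give $q_\kappa/P\ge e^u-CN^{-9}$. So
\begin{equation}
\|q_\kappa/P-1-d\|_P=o(\sqrt{\F/N}),\qquad
\inf_y\,q_\kappa(y)/P(y)\ge1-o(1).
\label{pred}
\end{equation}

Could the integral over $\kappa$ be dominated by values outside the
window, where none of this applies? Comparison with Fourier series shows
that $c\min(z,1)\le J(z)\le Cz^{\beta/\alpha}$, so
$\F_*\le CN^{D/(2\beta+D)}$. Fix $\epsilon$ so small that
$\F_*\le N^{1-3\epsilon/\theta}$ at large $N$. Every $\kappa$ with
$\F\le2\F_*$ then has $m\le C\F_*$ and $\kappa\le C\F_*$, and lies well
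inside $W$. In particular $\F_*\ge cN^\epsilon$. We dispose of the
outside by the method of tests \cite{schwartz}. We construct an event
$H$, whose probability under $P$ tends to one, such that
\begin{equation}
\int_Hdx_1\cdots dx_N\,Z_N(\kappa)\le C\exp(-cN^{1-2\epsilon/\theta})
\qquad\text{for all }\kappa\notin W,\ \kappa>\kappa_c.
\label{test}
\end{equation}
It is the intersection of two events, one for each side of the window.

Suppose first that $m>N^{1-\epsilon}$, so that the field is too soft.
Divide $\T$ into $I=n^D$ equal cubes, with
$n=\lfloor N^{(1-2\epsilon)/D}\rfloor$. In cube $j$ place a rescaled copy
$g_j$ of a fixed smooth function of mean zero, supported inside the cube,
equal to $1$ on a subcube $\mathcal B_j$ and to $0$ on another subcube
$\mathcal B_j'$. For $g=\sum_jv_jg_j$ we have
$\int gLg\le Cn^{2\alpha-D}\sum_jv_j^2$; this is clear for integer
$\alpha$ and follows in general by interpolation. By duality, the
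covariance of $\Phi$ dominates $\varsigma^2\sum_jg_j\otimes g_j$ with
\begin{equation}
\varsigma^2=cn^{D-2\alpha}/\kappa=c(I/N)(m/I)^{1/\theta}\ge cN^\epsilon I/N .
\end{equation}
We may thus write $\Phi=\sum_jX_jg_j+\Phi'$, where the $X_j$ are Gaussian
with variance $\varsigma^2$, independent of each other and of $\Phi'$.
Given $\Phi'$, each $Y_j=\ln[Q(\mathcal B_j)/Q(\mathcal B_j')]$ equals
$X_j$ plus a constant.

Bin the samples into the $2I$ subcubes and their complement, and put
$\delta=3\sqrt{I/N}$. Let $H_1$ be the event that the observed
frequencies are within $\delta$ of the probabilities under $P$, in
$\ell^1$. For any sampling distribution, the frequencies miss their own
probabilities by $\delta$ or more with probability at most
$2^{2I+1}e^{-N\delta^2/2}\le2e^{-3I}$ \cite{bhc}. So $H_1$ is likely
under $P$, and has probability at most $2e^{-3I}$ under any $Q$ whose
binned distance from $P$ exceeds $2\delta$. If instead this distance is
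at most $2\delta$, then at least half of the pairs of subcubes contribute
at most $4\delta/I$ to it. For these pairs $Y_j$ is within $C\delta$ of
its value under $P$. The prior probability of this is at most
$2^I(C\delta/\varsigma)^{I/2}\le e^{-I}$. This proves Eq.~(\ref{test})
for the soft side.

Suppose next that $m<N^\epsilon$, so that
$\kappa>N^{1-\epsilon/\theta}$. As $P$ is not uniform, there are a cube
$\mathcal B$ and a fixed $0<\delta<1/3$ with
$P(\mathcal B)>(1+5\delta)|\mathcal B|$. Let $H_2$ be the event that the
fraction of samples in $\mathcal B$ exceeds $(1+4\delta)|\mathcal B|$. It
is likely under $P$, and has probability at most $e^{-cN}$ under any $Q$
with $Q(\mathcal B)\le(1+3\delta)|\mathcal B|$. Add an independent
constant to $\Phi$ so that its covariance $K$ is nonnegative and still
proportional to $1/\kappa$, and let $M'$ be the normalized exponential of
this whole field. A violation of the last inequality requires
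$M'(\T)<1-\delta$ or $M'(\mathcal B)>(1+\delta)|\mathcal B|$.

Since $\kappa K$ has at most a logarithmic singularity, convexity gives
$\int(e^{pK(y,\cdot)}-1)\le Cp/\kappa$ for $0\le p\le c\kappa$. Equation
(\ref{janson}), applied to $M'$ with a constant $g$, bounds the
probability of the first alternative by $\exp(-g\delta+Cg^2/\kappa)$. For
the second, take an integer $p\le c\kappa$ and integrate one point at a
time, using H\"older's inequality:
\begin{equation}
\E\Big[\frac{M'(\mathcal B)}{|\mathcal B|}\Big]^p
=\frac1{|\mathcal B|^p}\int_{\mathcal B^p}\prod_{i<j}e^{K(y_i,y_j)}
\le(1+Cp/\kappa)^p .
\end{equation}
Choosing $g$ and $p$ to be small multiples of $\kappa$ makes both
probabilities at most $e^{-c\kappa}$. This completes the proof of
Eq.~(\ref{test}), with $H=H_1\cap H_2$.

We can now integrate over the stiffness. The left side of
Eq.~(\ref{test}) is the expectation of $1_He^{-F}$ under $P$. Markov's
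inequality therefore gives
$\int_{W^c}\pi e^{-F}\le e^{-3\F_*}$ with probability tending to one. On
the other hand, an interval of relative width $1/N$ at a minimum of $\F$
has prior mass at least $N^{-C}$. By part (a), it follows that
$\int\pi e^{-F}\ge e^{-(1+o(1))\F_*}$. Applying (a) again on the rest of
$W$, we can choose $\delta_N\to0$ so slowly that
\begin{equation}
S=\{\kappa:\F(\kappa)\le(1+\delta_N)\F_*\}
\end{equation}
has posterior probability $1-p$ with $p\le N^{-2}$. This is the first
claim of (b).

Let bars denote posterior averages conditioned on $S$. Then
$Q_{\rm est}=(1-p)\bar q+pq'$ for some probability density $q'$. Write
$\KL=\int P\,\Psi(Q_{\rm est}/P)$ with $\Psi(v)=v-1-\ln v$. For an upper
bound, use $Q_{\rm est}\ge(1-p)\bar q$ in the definition of $\KL$, and
then $\Psi(v)\le(v-1)^2/[2\min(1,v)^2]$. For a lower bound, replace the
convex function $\Psi$ by its tangent at $1+\bar d$. By
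Eqs.~(\ref{dsmall}) and (\ref{pred}) the two bounds agree:
\begin{equation}
N\KL=\frac N2\|\bar d\|_P^2+o(\F_*).
\label{kl}
\end{equation}

The first two derivatives of $\F$ with respect to $\ln\kappa$ are bounded
in absolute value by $\F$. Taylor's formula with a step
$\pm\sqrt{\delta_N}$ then shows that $\kappa\F'(\kappa)=o(\F_*)$ on $S$.
Hence Eq.~(\ref{gauss}) becomes
\begin{equation}
\frac N2\|d\|_P^2=\frac N2J-\kappa\F'(\kappa)+o(\F_*)=\frac N2J+o(\F_*)
\qquad\text{on }S.
\label{onS}
\end{equation}
Since $NJ/2\le\F$, convexity of the norm in Eq.~(\ref{kl}) proves
Eq.~(\ref{rate}).

Under the hypothesis of (c), $\F$ is uniformly equivalent on $W$ to
$NBz^\rho/2+aAz^{-\theta}/2\theta$, whose unique minimum is at $z_*$. So
$\kappa/\kappa_*\to1$ uniformly on $S$, and $\F_*$ is of order
$Nz_*^\rho$. Moreover $z\partial_zd=Tb-(1-T)w$ has norm
$O(\sqrt{\F_*/N})$ near $z_*$. In Eq.~(\ref{kl}) we may therefore replace
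$\bar d$ by $d$ at any point of $S$, and Eq.~(\ref{onS}) gives
Eq.~(\ref{exact}). Finally, if $f\in H^\alpha$, the spectral formula for
$J$ with the original operator $L$ gives
$J(z)/z=\sum f_j^2\nu_j/(1+z\nu_j)\to\int fLf$. The theorem is proved.

What do these formulas say in one dimension? For $\alpha=D=1$ we have
$\kappa=\ell$ and $a=1/4$, so for $f\in H^1$
\begin{equation}
\ell_*=N^{1/3}\bigg[\frac{\frac14\int P^{1/2}}{\int(\partial_x\ln P)^2}\bigg]^{2/3},
\qquad
\KL\sim\frac{\ell_*}{2N}\int(\partial_x\ln P)^2 .
\end{equation}
BCS found an expression of the same form on the line, with $5/8$ in place
of $1/4$. The coefficient can be read from Eq.~(\ref{F0}). In units of
$A(N/\ell)^{1/2}$ the determinant contributes $1/2$, and fitting the
sampling noise gives back $1/4$. For a rough target with $J(z)$ of exact
order $z^{\eta-1/2}$, where $1/2<\eta<3/2$, part (b) shows that $\ell$ is
of order $N^{1-1/\eta}$ and that $\KL=O(N^{1/(2\eta)-1})$. These are the
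scalings predicted in Ref.~\cite{nb}.

The same subtraction explains why the logarithmic case works. Both
$-\sum\ln(1-r_j)$ and $\sum r_j$ diverge as $\tau\to0$, but only their
difference enters the evidence, and it is finite. The data then drive the
coupling $\gamma^2$ to zero, as $N^{-1/2}$ for $f\in H^\alpha$. At every
finite $N$ each distribution drawn from the posterior remains singular,
yet the average of these distributions approaches $P$ at the optimal
rate. The endpoint $\mu=1/4$, which local theories with $2\alpha>D$
approach only as $D\to\infty$, is attained by the free field in two
dimensions.

Our result is confined to a periodic box and to a fixed target that is
bounded away from zero. It does not cover the whole line, where the tails
of $P$ need separate treatment, and it makes no claim for $2\alpha<D$.
Within these limits, learning does not require that the prior be
ultraviolet finite: a logarithmic divergence is harmless when the data
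are allowed to set its strength.

\begin{thebibliography}{99}
\bibitem{dual}
By duality, $J(z)$ is the supremum of
$2\int gf-\int g^2/P-z^{-1}\int gL^{-1}g$ over $g$ of mean zero. On such
functions $0\le L^{-1}-\tilde L^{-1}\le C\tau^\alpha$. The ratio of the
two versions of $J$ is thus $1+O(\tau^\alpha/z)$, which tends to one for
$z\ge1/N$. Smaller $z$ have $m>N$ and play no role in minimizing $\F$.
\bibitem{kernel}
First take $\tilde L=L$. Let $\Xi_p$ be the inverse Fourier transform of
$(p+|k|^{2\alpha})^{-1}$ on $\mathbb R^D$, and let
$n=\lfloor D/2\rfloor+1$. The derivatives of this symbol up to order $n$
are $O(1+|k|^{2\alpha-n})$ at the origin and $O(|k|^{-2\alpha})$ at
infinity. As $2\alpha\ge D$ they are square integrable, so
$\int(1+|y|)^{2n}\Xi_p^2\le C$ and hence $\|\Xi_p\|_1\le C$. With
$\xi=z^{1/2\alpha}$ we have
$k_p(x)=\xi^{-D}\sum_{l\in\mathbb Z^D}\Xi_p((x+l)/\xi)$, which gives the
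first claim of Eq.~(\ref{frozen}). The second follows from Parseval's
identity and a Riemann sum. Cauchy--Schwarz with weights $(1+|l|)^{2n}$
gives $\int_{|x|>r}k_p^2\le C_r\xi^{2n-D}$, which is the third. In the
logarithmic case, replacing $L$ by $\tilde L$ changes each Fourier
coefficient of $k_p$ by at most the corresponding coefficient of
$\kappa K_>/z$. By Eq.~(\ref{short}) the change has $L^2$ norm
$O(N^{-9})$ when $z\ge1/N$.
\bibitem{grid}
The spectral formula gives $|z\partial_zG(x,y)|\le\bar G$. If
$\tilde\lambda_k$ are the Fourier eigenvalues of $\tilde L$, then
Cauchy--Schwarz gives
$|G(x,y)-G(x',y)|^2\le C\bar G\sum_k\min(1,|k|^2|x-x'|^2)/(1+z\tilde\lambda_k)
\le N^C|x-x'|^c$. A grid of spacing $N^{-C}$ in $(x,\ln z)$ therefore
suffices.
\bibitem{integrable}
The function $t\mapsto U[tg]$ is concave and vanishes at $0$, so the
unnormalized weight in Eq.~(\ref{mut}) is at most the sum of its values
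at $t=0$ and $t=1$. For $N>10$ both of these integrate
$e^{10\|\phi\|_\infty}$. At $t=0$ this is Fernique's theorem. At $t=1$
the integral over $s$ leaves powers $V^{-N\pm10}$, and
$V\ge e^{-\|\varphi\|_\infty}M(\T)$; Fernique's theorem and the negative
moments of $M(\T)$ then suffice. Since $\omega\le1$ and $e^h$ is
integrable, the derivatives of the action that we use are bounded by a
multiple of $e^{\|\phi\|_\infty}$ at fixed $N$ and fixed data. Dominated
convergence gives the continuity of $\eta_t$ and permits differentiation
in $t$. These bounds also justify the integration by parts, which comes
from shifting $\phi$ by a small multiple of $G(x,\cdot)$. Under $\mu_0$
the density of this shift is the exponential of an affine function of
$\phi(x)$.
\bibitem{bhc}
This is the Bretagnolle--Huber--Carol inequality. It follows from
Hoeffding's inequality and a union bound over all subsets of the bins.
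\end{thebibliography}

\end{document}
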